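\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\X}{{\mathcal X}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\ee}{{\bf E}}
\newcommand{\pp}{{\rm P}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\xic}{\xi_{\rm crit}}
\newcommand{\df}{\stackrel{\Delta}{=}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[The Critical Level of Parallelism]{On the Critical Level of Parallelism in Randomized Search on NK Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study local search on Kauffman's NK landscapes (random neighborhoods of size $k$, bounded i.i.d.\ tables, $N\to\infty$ with $k$ large and fixed) when each coordinate attempts a flip with probability $\theta$ in every round. We prove the phase transition observed by Macready, Siapas and Kauffman and locate it, as $k\to\infty$, at $k\theta=\lambda_c\approx4.63$. Above this level, with $\theta$ bounded away from one, a uniformly started search stays at shallow energies for exponentially many rounds, under descent or under any Metropolis temperature schedule. Below it, descent reaches an explicit range of much deeper targets with asymptotically linear speedup. For these targets the best constant $\theta$ for descent is asymptotically the critical one.
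\end{abstract}

\maketitle

\section{Introduction}

This paper grew out of a remark of Theodosopoulos \cite{Th}. He studied descent algorithms with random restarts and asked which level of randomization maximizes their exponential convergence rate. His simulations showed a {\it liquid} and a {\it solid} regime. He conjectured that the optimal level is tied to the boundary between them, and suggested a connection with Kauffman's {\it edge of chaos} \cite{Ka} and with the critical level of parallelism of Macready, Siapas and Kauffman \cite{MSK}.

In the experiment of \cite{MSK}, each coordinate is selected with probability $\theta$ and checks whether flipping it alone would lower the energy. All the favorable flips are then made at once. As $\theta$ grows the search first improves and then abruptly collapses. The evidence was numerical, supported by finite-size scaling and a mean-field approximation, and we know of no proof. The dynamics is not reversible and its energy need not decrease. Moreover every local minimum is absorbing, so the disordered regime can only be metastable.

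We prove that the transition exists on NK landscapes with large random neighborhoods, compute its location, and show that the optimal level of $\theta$ approaches it. Thus optimality at the edge of chaos holds for this parameter on the standard model of a rugged landscape. The underlying fact is that, on one fixed landscape, the normalized energy follows an explicit map of the real line, up to a small error per round, for exponentially many rounds or until it leaves a bounded window. The transition is a saddle-node bifurcation of that map.

The rigorous studies \cite{ES,DL,CT} of NK landscapes concern static quantities for adjacent neighborhoods. The closest dynamical result we know is that of Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ}, who derive exact equations for block-parallel updates in the Sherrington--Kirkpatrick model. Their method exposes the disorder along the trajectory and covers a bounded number of sweeps. We use estimates which hold at all configurations simultaneously, an idea that gave differential inequalities for spherical spin glasses in the work of Ben Arous, Gheissari and Jagannath \cite{BGJ}. Here it gives a closed equation, because the randomness of the algorithm keeps restoring the Gaussian law of the local fields. Optimality near an ergodicity transition has also been argued for other heuristics, using a simplified model \cite{BF}.

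Section 2 defines the algorithms and states the main results. Section 3 derives the map. Section 4 analyzes the two regimes and the convergence rate. Section 5 relates the results to parallel annealing and records their limits. An appendix collects notation and the standard estimates we use.

\section{Class of Algorithms and Main Estimates}

Let $\X=\{0,1\}^N$ with uniform measure $\mu$. For each $a\in[N]$ choose a list $v_a=(v_{a1},\dots,v_{ak})$ of distinct coordinates, with $v_{a1}=a$ and the rest uniformly random. Choose also a table $g_a:\{0,1\}^k\to\mathbb R$ with entries from a fixed bounded law of mean $0$ and variance $1$. All lists and entries are independent. The NK landscape with $K=k-1$ is
$$f(x)\df\sum_{a=1}^N g_a(x_{v_a}).$$
Let $x^i$ be $x$ with coordinate $i$ flipped. The {\it depth} and the {\it local fields} are
$$\eta(x)\df-\sqrt{\frac k2}\,\frac{f(x)}N,\qquad z_i(x)\df\frac{f(x^i)-f(x)}{\sqrt{2k}}.$$

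A {\it rule} is a nonincreasing function $\alpha:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,0)$. {\it Descent} is the rule ${\bf 1}_{\{z<0\}}$, and the Metropolis rules are $\min(1,e^{-\beta z})$ with $\beta\ge0$. The kernel $P_{\theta,\alpha}$ flips the coordinates of $x$ independently, with probabilities $\theta\alpha(z_i(x))$. Adding Bernoulli restarts as in \cite{Th} gives the generator
\begin{equation}\label{eq:gen}
{\mathcal G}\phi\df pP_{\theta,\alpha}\phi+(1-p)\ee^\mu[\phi]-\phi,\qquad p\in[0,1].
\end{equation}
The class ${\mathcal A}_\theta$ consists of the processes with $X_0\sim\mu$ which move according to (\ref{eq:gen}), where the rule may be chosen in each round as a function of the past. It includes annealing under every temperature schedule, monotone or not. With the landscape fixed, let $\pp$ be the law of the process and put
$$\tau(R)\df\inf\{t:\eta(X_t)\ge R\},\qquad \xic\df-\limsup_{t\to\infty}\frac1t\log\pp(\tau(R)>t).$$

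Throughout, $\lambda\df k\theta$. Both $k$ and $\theta$ are fixed as $N\to\infty$, and ``w.h.p.'' refers to the landscape in this limit. The symbol $o(1)$ denotes an error whose bound tends to zero as $k\to\infty$, uniformly in $\theta$. Constants $C$ do not depend on $k$, $\theta$ or $N$. Constants $c>0$ may depend on $k$ and $\theta$.

Let $Z$ be standard normal, with law $\gamma$, density $\varphi$ and distribution function $\Phi$. Put
$$H(y)\df\ee(y+Z)^-=\varphi(y)-y\Phi(-y),\qquad I(R)\df\int_0^R\frac{dy}{H(y)}.$$
At infinity $H(y)\sim\varphi(y)/y^2$ and $I(R)\sim\sqrt{2\pi}Re^{R^2/2}$. We will see that
\begin{equation}\label{eq:crit}
\Phi(-y)=y\varphi(y)\log(1+y^{-2})
\end{equation}
has a unique positive root $\eta_c$. Define $\lambda_c\df1/(\eta_c\varphi(\eta_c))$.

\begin{theorem}\label{theo1}
Fix $\delta\in(0,1)$, $\theta_0\in[1/2,1)$ and targets $R=R_k\to\infty$ with $R^2\le2(1-\delta)\log k$. For all sufficiently large $k$ the following statements hold.
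\begin{itemize}
\item[1.] {\rm(Liquid regime.)} Let $\lambda_c+\delta\le\lambda\le\theta_0k$. W.h.p., every algorithm in ${\mathcal A}_\theta$ satisfies
$$\pp(\tau(\eta_c)>t)\ge(1-e^{-cN})^{t+1}\quad\mbox{for all }t\ge0.$$
\item[2.] {\rm(Solid regime.)} Let $0<\lambda\le\lambda_c-\delta$. W.h.p., descent without restarts satisfies
$$\tau(R)=(1+o(1))\,I(R)/\lambda$$
with $\pp$-probability tending to one as $N\to\infty$.
\end{itemize}
\end{theorem}

Numerically $\eta_c\approx0.685$ and $\lambda_c\approx4.63$. The liquid search therefore stays above the energy $-0.97N/\sqrt k$, whereas the solid search reaches $-2N\sqrt{(1-\delta)(\log k)/k}$ in fewer than $k/\lambda$ rounds.

\begin{theorem}\label{theo2}
In the same setting, consider descent with restart probability $1-p=q/I(R)$, where $q\ge\lambda_c$ is fixed. If $\lambda_c+\delta\le\lambda\le\theta_0k$, then $\xic\le e^{-cN}$ w.h.p. If $0<\lambda\le\lambda_c-\delta$, then w.h.p.
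$$I(R)\,\xic=r(\lambda)+o(1),$$
where $r(\lambda)$ is the root in $(0,q)$ of $(q-r)/\log(q/r)=\lambda$.
\end{theorem}

The logarithmic mean $(q-r)/\log(q/r)$ increases from $0$ to $q$ on $(0,q)$, so $r(\lambda)$ is strictly increasing. The two theorems immediately locate the optimal level.

\begin{corollary}
In the same setting, let $k$ be sufficiently large, $0<\theta\le\theta_0$ and $|k\theta-\lambda_c|\ge2\delta$. Then descent at level $(\lambda_c-\delta)/k$ outperforms descent at level $\theta$. Without restarts it reaches depth $R$ sooner with probability tending to one. With the restarts of Theorem \ref{theo2} it has w.h.p.\ the larger convergence rate.
\end{corollary}

The proof has four steps:
\begin{itemize}
\item[(i)] We compute the effect of a round on a single term of $f$. The errors have exponential moments, so they can be summed uniformly over all configurations.
\item[(ii)] We deduce that a round acts on the empirical law of the centered fields like an Ornstein--Uhlenbeck transition. This is a contraction, so errors in that law do not accumulate.
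\item[(iii)] The depth then follows a map which has a trapping interval when $\lambda>\lambda_c$.
\item[(iv)] For $\lambda<\lambda_c$ the target is reached within a small Hamming ball, where we can control the far tails of the fields.
\end{itemize}

\section{Dependence of One Round on the Energy Landscape}

We call a pair $(a,j)$ a {\it slot}. In the {\it independent ensemble}, the $v_{aj}$ with $j\ge2$ are independent and uniform on $[N]$. The NK ensemble is obtained by conditioning on the absence of repetitions within lists, an event whose probability tends to $e^{-k(k-1)/2}>0$. Hence what holds w.h.p.\ in the independent ensemble holds w.h.p.\ for NK landscapes. We estimate the disorder in the former and run the algorithm on the latter.

Let $d_i$ be the number of slots holding $i$, so $d_i-1$ is binomial with mean $k-1$. Call $i$ {\it simple} if no two lists containing $i$ share another coordinate. The expected number of coordinates which are not simple is bounded in $N$. Chebyshev's inequality, a union bound and Markov's inequality give, w.h.p.,
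\begin{equation}\label{eq:deg}
\sum_id_i^2\le2k^2N,\qquad\max_id_i\le\log N,\qquad\#\{i\mbox{ not simple}\}\le\sqrt N.
\end{equation}

Fix $x$. For $S\subseteq[k]$ let $G_{a,S}$ be the entry of $g_a$ at the pattern $x_{v_a}$ with the positions in $S$ flipped. These variables are i.i.d.\ and independent of the lists. Writing $j$ for $\{j\}$, we have
\begin{equation}\label{eq:slots}
f(x)=\sum_aG_{a,\emptyset},\qquad\sqrt{2k}\,z_i(x)=\sum_{(a,j):\,v_{aj}=i}(G_{a,j}-G_{a,\emptyset}).
\end{equation}
In the independent ensemble we take (\ref{eq:slots}) as the definition of $z_i$.

Fix also $U\subseteq[N]$, signs $s\in\{\pm1\}^N$ with average $\bar s$, and $\theta\le\theta_0$. Put $u=|U|/N$ and $\rho=e^{-\lambda u}$. For one term, whose index $a$ we suppress, let
$$J=\{j:v_j\in U\},\quad n=|J|,\quad\Delta=\frac nk-u,\quad\omega=\sum_j(s_{v_j}-\bar s).$$
Let $\langle\cdot\rangle$ be the average under $\pi(S)=\theta^{|S|}(1-\theta)^{n-|S|}{\bf 1}_{\{S\subseteq J\}}$. Define
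\begin{gather*}
D_j(S)=G_{S\cup j}-G_{S\setminus j},\qquad m_j=\langle D_j\rangle,\qquad V_j=\langle D_j^2\rangle-m_j^2,\\
L_S=\sum_js_{v_j}G_{S\triangle j}-\omega G_S,
\end{gather*}
and the five errors
\begin{align*}
W_1&=\langle G_S\rangle-\rho\Big[(1+\lambda u)G_\emptyset+\theta\sum_{j\in J}D_j(\emptyset)\Big],\\
W_2&=\langle G_S^2-1\rangle-\rho(G_\emptyset^2-1),\\
W_3&=\langle L_S\rangle-\rho L_\emptyset,\\
W_4&=\sum_js_{v_j}V_j-k\bar s\big[2(1-\rho^2)+\rho(1-\rho)(G_\emptyset^2-1)\big],\\
W_5&=\theta\sum_j|m_j|.
\end{align*}
The symbols $O_1$ and $O_2$ denote subexponential and subgaussian bounds; see (A1) in the Appendix.

\begin{lemma}\label{lem:term}
Fix $u_0>0$ and let $k$ be large. In the independent ensemble:
\begin{itemize}
\item[1.] If $u\ge u_0$, then $W_1=O_1(k^{-1})$, $W_2=O_1(k^{-1/2})$, $W_3=O_1(1)$, $W_4=O_1(k^{1/2})$ and $W_5=O_1(1)$.
\item[2.] If $\lambda\le\lambda_c$ and $u\ge1/k$, then $W_1=O_1(\lambda/k)$ and $\ee W_1^2\le C(\lambda u/k)^2$.
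\end{itemize}
\end{lemma}

\begin{proof}
Put
$$\eps^2=\Delta^2+\frac{n+1}{k^2},\qquad\kappa=e^{-(1-\theta_0)\lambda\min(u,n/k)},\qquad M=\lambda(1+\lambda)^2\kappa.$$
Then $\eps=O_2(k^{-1/2})$ and $\omega=O_2(k^{1/2})$. Let $\pi_0=(1-\theta)^n$ and $\pi_1=\theta(1-\theta)^{n-1}$. We have $|\pi_0-e^{-\theta n}|\le2n\theta^2e^{-\theta n}$ and $\theta n=\lambda u+\lambda\Delta$. Taylor's formula and the identity $\pi_1=\theta\pi_0+\theta^2\pi_0/(1-\theta)$ give, in turn,
\begin{equation}\label{eq:pi}
\begin{gathered}
|\pi_0-\rho(1-\lambda\Delta)|\le3\lambda^2\kappa\eps^2,\qquad|\pi_0-\rho|\le C\lambda(1+\lambda)\kappa\eps,\\
|\pi_1-\theta\rho|\le CM\eps/k.
\end{gathered}
\end{equation}
Also, for $l=0,1,2$,
\begin{equation}\label{eq:pisq}
\sum_S\binom{|S|}l\pi(S)^2=\binom nl\theta^{2l}\big(1-2\theta(1-\theta)\big)^{n-l}\le4(n\theta^2)^l\kappa^2.
\end{equation}
Now write
$$W_1=\big(\pi_0-\rho(1-\lambda\Delta)\big)G_\emptyset+(\pi_1-\theta\rho)\sum_{j\in J}G_j+\sum_{|S|\ge2}\pi(S)G_S.$$
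After division by $M$, the first part is at most $C\eps^2$ in absolute value. The second is bounded by a product of two $O_2(k^{-1/2})$ variables, and the third is $O_2(1/k)$ by (\ref{eq:pisq}). Thus $W_1/M=O_1(1/k)$. Given the list, $W_1$ is centered with variance at most $CM^2\eps^4$. In case 2 we have $M\le C\lambda$, and binomial moments give $\ee\eps^4\le C(u/k)^2$. This proves part 2.

For part 1, first consider the event $n<ku_0/2$. Its indicator is at most $C\Delta^2=O_1(1/k)$. Since $\lambda\rho\le C$, we always have $|W_1|,|W_2|\le C$ and $|W_3|,|W_4|,|W_5|\le Ck$. The contribution of this event is therefore within the claimed bounds. We now restrict to its complement, where $M\le C$. This settles $W_1$.

By (\ref{eq:pi}) and (\ref{eq:pisq}), $\pi_0-\rho=O_2(k^{-1/2})$ and $\sum_S|S|\pi(S)^2\le C/k$. The bound on $W_2$ follows. Next,
$$W_3=(\pi_0-\rho)L_\emptyset-\omega\sum_{S\ne\emptyset}\pi(S)G_S+\sum_Tc_TG_T,\qquad c_T=\sum_{j:\,T\triangle j\ne\emptyset}s_{v_j}\pi(T\triangle j).$$
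Each of the first two parts is the product of an $O_2(k^{-1/2})$ and an $O_2(k^{1/2})$ variable. Split $c_T$ according to whether $j\in T$ and apply Cauchy--Schwarz to each piece. This gives
$$\sum_Tc_T^2\le2k\sum_{S\ne\emptyset}(|S|+1)\pi(S)^2+2k\sum_S|S|\pi(S)^2\le C,$$
so $W_3=O_1(1)$.

Finally fix $j$. The variables $D_j(S)$ with $j\notin S$ are independent, bounded and centered, with variance $2$. The law of $S\setminus j$ is bounded by $\pi/(1-\theta_0)$. Hence (\ref{eq:pisq}) with $l=0$ gives $\theta m_j=O_2(1/k)$, which bounds $W_5$. The same law gives the empty set the mass $\pi_0+\pi_1{\bf 1}_{\{j\in J\}}=\rho+O_2(k^{-1/2})$, and the squares of its other masses sum to at most $C/k$. Therefore
$$m_j=\rho D_j(\emptyset)+O_2(k^{-1/2}),\qquad\langle D_j^2\rangle=2+\rho(D_j(\emptyset)^2-2)+O_2(k^{-1/2}).$$
All these quantities are bounded, so
$$V_j=2(1-\rho^2)+\rho(1-\rho)\big[(G_\emptyset^2-1)+(G_j^2-1)-2G_\emptyset G_j\big]+O_2(k^{-1/2}).$$
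Multiply by $s_{v_j}$ and sum. Since $\omega$, $\sum_js_{v_j}(G_j^2-1)$ and $\sum_js_{v_j}G_j$ are all $O_2(k^{1/2})$, the bound on $W_4$ follows.
\end{proof}

Let $\zeta_i(x)=z_i(x)-\eta(x)$, and let $\nu_x$ be the empirical law of these $N$ numbers. With $\dist$ the Wasserstein distance, we measure how atypical $x$ is by
$$w(x)\df\dist(\nu_x,\gamma),\qquad\sigma(x)\df\frac1N\sum_a\big(g_a(x_{v_a})^2-1\big).$$

\begin{lemma}\label{lem:round}
Fix $u_0,\lambda_0>0$. There is a constant $C_0$ such that for large $k$ and $\lambda_0/k\le\theta\le\theta_0$ the following holds w.h.p., simultaneously for all $x$ and all $U$ with $u\ge u_0$. Let $Y$ be obtained from $x$ by flipping each coordinate of $U$ independently with probability $\theta$. Then, with probability at least $1-e^{-cN}$,
\begin{gather}
\Big|\eta(Y)-\rho\Big(\eta(x)-\frac\lambda N\sum_{i\in U}\zeta_i(x)\Big)\Big|\le C_0k^{-1/2},\label{eq:r1}\\
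|\sigma(Y)|\le\rho|\sigma(x)|+C_0k^{-1/2},\label{eq:r2}\\
w(Y)\le\rho\,w(x)+C_0\rho|\sigma(x)|+C_0k^{-1/2}.\label{eq:r3}
\end{gather}
\end{lemma}

\begin{proof}
For fixed $(x,U,s)$ the terms are independent. If their errors satisfy $\ee e^{|W(a)|/b}\le2$, then $\sum_a|W(a)|\le3bN$ except with probability $(2e^{-3})^N$. There are $8^N$ triples and $16<e^3$. So w.h.p.\ all five bounds of Lemma \ref{lem:term}(1) hold for the averages $N^{-1}\sum_a|W_l(a)|$, for every triple with $u\ge u_0$. Fix an NK landscape with this property and with (\ref{eq:deg}). From now on only the flips are random.

The set $S_a$ of flipped positions in list $a$ has law $\pi$. By (\ref{eq:slots}),
\begin{equation}\label{eq:mean}
\ee\eta(Y)=\rho\Big(\eta(x)-\frac\lambda N\sum_{i\in U}\zeta_i(x)\Big)-\sqrt{\frac k2}\,\frac1N\sum_aW_1(a).
\end{equation}
The last term is at most $Ck^{-1/2}$ in absolute value. Summing $W_2$ gives $|\ee\sigma(Y)-\rho\sigma(x)|\le Ck^{-1/2}$. Next, $\sum_aL_{a,S_a}=\sqrt{2k}\sum_is_i\zeta_i(Y)$. Summing $W_3$ and maximizing over $s$ gives
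\begin{equation}\label{eq:m}
\frac1N\sum_i|\ee\zeta_i(Y)-\rho\zeta_i(x)|\le Ck^{-1/2}.
\end{equation}
Put $z_i'=(2k)^{-1/2}\sum D_{aj}(S_a)$ and $b_i=(2k)^{-1}\sum V_{aj}$, both sums being over the slots holding $i$. Then
$$\sum_aW_4(a)=2k\sum_is_i\big[b_i-(1-\rho^2)-\tfrac12\rho(1-\rho)\sigma(x)\big].$$
Thus $W_4$ and $W_5$ give
\begin{equation}\label{eq:v}
\frac1N\sum_i|b_i-(1-\rho^2)|\le\rho|\sigma(x)|+Ck^{-1/2},\qquad\frac\theta N\sum_i|\ee z_i'|\le Ck^{-1/2}.
\end{equation}

If $i$ is simple, then $z_i'$ is a sum of independent variables bounded by $Ck^{-1/2}$, with total variance $b_i$. By (A2) its law is within $Ck^{-1/2}$ of ${\mathcal N}(\ee z_i',b_i)$. The field $z_i(Y)$ equals $-z_i'$ if $i$ is flipped and $z_i'$ otherwise, and this sign is independent of $z_i'$. So the law of $z_i(Y)$ is within $Ck^{-1/2}+4\theta|\ee z_i'|$ of ${\mathcal N}(\ee z_i(Y),b_i)$. All fields are at most $C\log N$ in absolute value, so the coordinates which are not simple contribute a vanishing amount on average.

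We have $\dist({\mathcal N}(m,b),{\mathcal N}(m',b'))\le|m-m'|+|b-b'|/\sqrt{b'}$ and $1-\rho^2\ge1-e^{-2\lambda_0u_0}$. By (\ref{eq:m}) and (\ref{eq:v}), the average over $i$ of the laws of $z_i(Y)-\ee\eta(Y)$ is therefore within $C(\rho|\sigma(x)|+k^{-1/2})$ of
$$\frac1N\sum_i{\mathcal N}(\rho\zeta_i(x),1-\rho^2).$$
This is the law of $\rho\zeta+\sqrt{1-\rho^2}Z$ with $\zeta\sim\nu_x$ independent of $Z$. Its distance from $\gamma$ is at most $\rho\,w(x)$.

It remains to pass from expectations to samples. Let $\hat\nu$ be the empirical law of the $z_i(Y)$. Changing coordinate $i$ of $Y$ changes each value of its distribution function by at most $kd_i/N$. By (A5) and (\ref{eq:deg}), each such value has variance at most $Ck^4/N$. Integrating over the range of the fields shows that $\ee\dist(\hat\nu,\ee\hat\nu)\to0$ as $N\to\infty$. The same change moves $\eta(Y)$, $\sigma(Y)$ and $\dist(\hat\nu,\ee\hat\nu)$ by at most $C\sqrt k\,d_i/N$. By (A5), all three are within $k^{-1/2}$ of their means with probability at least $1-e^{-cN}$.
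\end{proof}

For a rule $\alpha$ define
$$A(y)\df\ee\,\alpha(y+Z),\qquad F_{\lambda,\alpha}(y)\df e^{-\lambda A(y)}\big(y-\lambda A'(y)\big).$$
The next theorem reduces the search to this map.

\begin{theorem}\label{theo3}
Fix $\lambda_0>0$, $R_0\ge1$ and $\theta_0\in[1/2,1)$. For large $k$ and $\lambda_0/k\le\theta\le\theta_0$, there is w.h.p.\ a set $\T\subseteq\X$ with the following properties.
\begin{itemize}
\item[1.] $\mu\{x\in\T:|\eta(x)|\le Ck^{-1/2}\}\ge1-e^{-cN}$.
\item[2.] For every $x\in\T$ with $|\eta(x)|\le R_0$ and every rule $\alpha$, the state $Y\sim P_{\theta,\alpha}(x,\cdot)$ satisfies, with probability at least $1-e^{-cN}$,
$$Y\in\T\qquad\mbox{and}\qquad|\eta(Y)-F_{\lambda,\alpha}(\eta(x))|\le Ck^{-1/4}.$$
\end{itemize}
\end{theorem}

\begin{proof}
Take $u_0=\Phi(-R_0)/2$ in Lemma \ref{lem:round}. Set $\rho_0=e^{-\lambda_0u_0}$, $C_1=2C_0/(1-\rho_0)$, $C_2=C_0(2+C_1)/(1-\rho_0)$ and
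$$\T=\{x:|\sigma(x)|\le C_1k^{-1/2},\ w(x)\le C_2k^{-1/2}\}.$$
For part 1, apply the lemma with $\theta=1/2$ and $U=[N]$. Then $Y$ is uniform and $\rho=e^{-k/2}$. The quantities multiplied by $\rho$ in (\ref{eq:r1})--(\ref{eq:r3}) are at most $Ck^{3/2}$, because $\sum_id_i=kN$. Hence $|\eta(Y)|$, $|\sigma(Y)|$ and $w(Y)$ are at most $2C_0k^{-1/2}$.

For part 2, let $y=\eta(x)$. Generate $Y$ by first placing each $i$ in $U$ independently with probability $\alpha(z_i(x))$, and then flipping as in the lemma. Couple $\zeta\sim\nu_x$ with $Z$ so that $\ee|\zeta-Z|\le\bar w\df C_2k^{-1/2}$. If a point $b$ lies between $\zeta$ and $Z$, then either $|Z-b|\le\sqrt{\bar w}(1+|Z|)$ or $1+|Z|\le|\zeta-Z|/\sqrt{\bar w}$. In each case the contribution to $\ee(1+|Z|)$ is at most $C\sqrt{\bar w}$, uniformly in $b$. Since $\alpha$ is a mixture of indicators of half-lines and of $\mathbb R$,
$$\ee\big[(1+|Z|)\,|\alpha(y+\zeta)-\alpha(y+Z)|\big]\le Ck^{-1/4}.$$
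Also $\ee[Z\alpha(y+Z)]=A'(y)$, and $\sum_i\zeta_i(x)^2\le CkN$ by (\ref{eq:deg}). By (A5), with probability at least $1-e^{-cN}$,
$$|u-A(y)|+\Big|\frac1N\sum_{i\in U}\zeta_i(x)-A'(y)\Big|\le Ck^{-1/4}.$$
As $A(y)\ge\Phi(-y)\ge2u_0$, we get $u\ge u_0$ and $\rho\le\rho_0$. Now (\ref{eq:r2}) and (\ref{eq:r3}) give $Y\in\T$. The function $(u,m)\mapsto e^{-\lambda u}(y-\lambda m)$ is Lipschitz on $\{u\ge u_0,\ |m|\le2\}$, uniformly in $\lambda$ and $|y|\le R_0$. So (\ref{eq:r1}) gives the remaining claim.
\end{proof}

\section{Dependence of the Convergence Rate on $\theta$}

For descent the map is
$$F_\lambda(y)=e^{-\lambda\Phi(-y)}\big(y+\lambda\varphi(y)\big).$$

\begin{lemma}\label{lem:map}
The maps have the following properties.
\begin{itemize}
\item[1.] Every $F_{\lambda,\alpha}$ is increasing, and $F_{\lambda,\alpha}\le F_\lambda$ on $[0,\infty)$.
\item[2.] Equation (\ref{eq:crit}) has a unique positive root. If $\lambda>\lambda_c$, then $F_\lambda(\eta_c)<\eta_c$. If $0<\lambda<\lambda_c$, then $F_\lambda(y)>y$ for all $y$.
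\item[3.] For $0<\lambda\le\lambda_c-\delta$ and $y\ge-1$, the ratio $(F_\lambda(y)-y)/(\lambda H(y))$ lies in $[1/C,C]$. It tends to $1$ as $y\to\infty$, uniformly in $\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
There is a random threshold $b\in[0,\infty]$ with $A(y)=\ee\,\Phi(b-y)$. Differentiation gives
\begin{equation}\label{eq:der}
F_{\lambda,\alpha}'(y)=e^{-\lambda A}\big(1+\lambda\ee[b\varphi(y-b);\,b<\infty]+\lambda^2A'^2\big)>0.
\end{equation}
We also have
\begin{equation}\label{eq:inc}
F_{\lambda,\alpha}(y)-y=-\lambda e^{-\lambda A}\,\ee[(y+Z)\alpha(y+Z)]-y\big(1-(1+\lambda A)e^{-\lambda A}\big).
\end{equation}
The expectation is at least $-H(y)$, and $A\ge\Phi(-y)$, with equalities for descent. Since $1-(1+t)e^{-t}$ increases on $t\ge0$, part 1 follows.

For descent, (\ref{eq:inc}) shows that the ratio in part 3 differs from $e^{-\lambda\Phi(-y)}$ by at most $\lambda|y|\Phi(-y)^2/H(y)$. The ratio thus extends continuously, with value $1$, to $\lambda=0$ and to $y=\infty$. Part 3 will follow from part 2 by compactness.

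By (\ref{eq:inc}), $F_\lambda(y)>y$ when $y\le0$. For $y>0$ this inequality reads
$$\frac{e^{\lambda\Phi(-y)}-1}\lambda<\frac{\varphi(y)}y.$$
The left side increases strictly in $\lambda$, from $\Phi(-y)<\varphi(y)/y$ to infinity. So equality holds at a unique $\lambda=\ell(y)>0$, and $\ell$ is continuous. For every fixed $\lambda$ we have $F_\lambda(y)>y$ near $0$ and near $\infty$. Hence $\ell$ tends to infinity at both ends and attains its minimum.

At a minimizer $y$, with $\lambda=\ell(y)$, we have $F_\lambda(y)=y$ and $F_\lambda'(y)=1$. By (\ref{eq:der}) with $b=0$,
$$e^{\lambda\Phi(-y)}=1+\lambda\varphi(y)/y=1+\lambda^2\varphi(y)^2.$$
Thus $\lambda y\varphi(y)=1$ and $y$ solves (\ref{eq:crit}). The left side of (\ref{eq:crit}) minus the right side has derivative
$$\varphi(y)(1-y^2)\Big[\frac1{1+y^2}-\log(1+y^{-2})\Big],$$
and the bracket is negative. This difference decreases from $1/2$ on $(0,1)$ and increases to $0$ on $(1,\infty)$, so it has exactly one zero. Therefore $\min\ell=\ell(\eta_c)=\lambda_c$, which proves part 2.
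\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1}, part 1]
We have $F_\lambda(\eta_c)\to0$ as $\lambda\to\infty$. By Lemma \ref{lem:map} there is thus a $\delta'>0$ with $F_\lambda(\eta_c)\le\eta_c-\delta'$ for all $\lambda\ge\lambda_c+\delta$. For any rule, $A(-1)\ge1/2$ and $A'\le0$. So for $-1\le y\le\eta_c$,
$$-e^{-\lambda_c/2}\le F_{\lambda,\alpha}(-1)\le F_{\lambda,\alpha}(y)\le F_\lambda(\eta_c)\le\eta_c-\delta'.$$
Apply Theorem \ref{theo3} with $R_0=1$ and $\lambda_0=\lambda_c$, and let $\T'=\{x\in\T:-1\le\eta(x)<\eta_c\}$. For large $k$, a round started in $\T'$ ends in $\T'$ with probability at least $1-e^{-cN}$, whatever the rule. The initial point and each restart also land in $\T'$ with at least this probability. The claim follows by iteration.
\end{proof}

In the solid regime the fraction of negative fields becomes polynomially small in $k$, and we need relative error bounds. Fix $x_0$ and let $\B$ be the Hamming ball of radius $N(\log k)^2/k$ around it. For large $k$, $|\B|\le e^{hN}$ with $h=(\log k)^3/k$. The restriction on $R$ gives, for $-1\le y\le R$,
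\begin{equation}\label{eq:sizes}
h\le k^{-\delta/2}H(y),\qquad H(y)/C\le\Phi(-y)\le CRH(y).
\end{equation}

\begin{lemma}\label{lem:tail}
W.h.p., every $x\in\B$ with $y=\eta(x)\in[-1,R]$ satisfies
$$\frac1N\#\{i:z_i(x)<0\}=(1+o(1))\Phi(-y),\qquad\frac1N\sum_iz_i(x)^-=(1+o(1))H(y).$$
\end{lemma}

\begin{proof}
It suffices to bound the failure probability for each $x$ by $Ce^{-2hN}$ in the independent ensemble. Condition on all the $G_{a,S}$, which determine $y$. The slots with $j\ge2$ are then balls with fixed weights $(G_{a,j}-G_{a,\emptyset})/\sqrt{2k}$, thrown independently into $N$ bins. The field $z_i$ is the weight in bin $i$ plus a fixed shift of size at most $Ck^{-1/2}$. The weight in a bin has mean and variance
$$\frac{k-1}k\,y+\frac1{N\sqrt{2k}}\sum_{a,\,j\ge2}G_{a,j},\qquad\frac{N-1}{2kN^2}\sum_{a,\,j\ge2}(G_{a,j}-G_{a,\emptyset})^2.$$
By (A5), outside an event of probability $4e^{-N/(C\sqrt k)}\le4e^{-2hN}$, these are within $Ck^{-1/4}$ of $y$ and $1$ whenever $y\in[-1,R]$. Fix such values of the $G_{a,S}$. Then (A3) gives
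$$\Pr(z_i<-t)=(1+o(1))\Phi(-y-t),\qquad0\le t\le\log k,$$
uniformly in $i$ and $t$. Integration gives $\ee\min(z_i^-,\log k)=(1+o(1))H(y)$.

For any monotone $\chi\ge0$ we have
\begin{equation}\label{eq:na}
\ee\prod_i\chi(z_i)\le\prod_i\ee\chi(z_i).
\end{equation}
To see this, fix the positions of the balls of negative weight and apply (A4) to the others. The resulting factors are monotone in the sets of negative balls, all in the same direction, so (A4) applies again.

By (\ref{eq:na}), Chernoff's bounds hold for $\sum_i{\bf 1}_{\{z_i<0\}}$ and $\sum_i\min(z_i^-,\log k)$ as for independent summands. A relative deviation of $k^{-\delta/8}$ therefore has probability at most
$$2\exp\big(-Nk^{-\delta/4}H(y)/(C\log k)\big)\le2e^{-2hN}.$$
Finally, $z_i$ is a sum of independent variables bounded by $Ck^{-1/2}$, with variance at most $2$ and mean at least $-2$. So $\ee e^{-3z_i}\le C$, and
$$\ee e^{(z_i+\log k)^-}\le1+\ee e^{-3(z_i+\log k)}\le1+Ck^{-3}.$$
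By (\ref{eq:na}), $\sum_i(z_i+\log k)^-\le3hN$ except with probability $e^{-2hN}$. This remainder is negligible by (\ref{eq:sizes}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1}, part 2]
By Markov's inequality it suffices to prove the claim under the joint law of the landscape and the algorithm. Condition on $X_0=x_0$. Then $\eta(x_0)\to0$ in probability as $N\to\infty$.

For $u\ge1/k$, Lemma \ref{lem:term}(2) and Cauchy--Schwarz give, with $b=C\lambda/k$,
$$\ee e^{|W_1|/(2b)}\le1+\ee\Big[\frac{|W_1|}{2b}e^{|W_1|/(2b)}\Big]\le e^{Cu}.$$
There are at most $(ek)^{uN}$ sets of size $uN$. A union bound shows that w.h.p., for all $x\in\B$ and all $U$ with $u\ge1/k$,
$$\sqrt k\,\frac1N\sum_a|W_1(a)|\le C\lambda k^{-1/2}(u\log k+h).$$
Let $x\in\B$ have depth $y\in[-1,R]$ and take $U=\{i:z_i(x)<0\}$. By Lemma \ref{lem:tail} and (\ref{eq:sizes}), $u\ge1/k$ and the last bound is $o(1)\lambda H(y)$. The identity (\ref{eq:mean}), which holds for every $U$, becomes
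$$\ee\eta(Y)-y=\frac{\lambda e^{-\lambda u}}N\sum_iz_i(x)^--y\big(1-(1+\lambda u)e^{-\lambda u}\big)+o(1)\lambda H(y).$$
Insert Lemma \ref{lem:tail} and compare with (\ref{eq:inc}), using $|y|\Phi(-y)^2\le CH(y)$. Together with (A5) this shows that, with probability at least $1-e^{-cN}$,
\begin{equation}\label{eq:fine}
\eta(Y)=F_\lambda(y)+o(1)\lambda H(y)
\end{equation}
and at most $2\theta N\Phi(-y)$ coordinates flip.

By Lemma \ref{lem:map}(3), such a round increases the depth by between $\lambda H(y)/C$ and $C\lambda H(y)$. By (\ref{eq:sizes}) it uses at most $CRN/k$ flips per unit of depth gained. Before reaching depth $R$, a sequence of such rounds therefore travels at most $CR^2N/k\le CN(\log k)/k$. It stays in $\B$, so the estimate can be iterated.

Since $|H'(y)|/H(y)\le C(1+|y|)$, each of these rounds increases $I(\eta)$ by between $\lambda/C$ and $C\lambda$. When $y\ge R/2$, the increase is $(1+o(1))\lambda$, by (\ref{eq:fine}) and Lemma \ref{lem:map}(3). As $I(R/2)=o(1)I(R)$, the total number of rounds is $(1+o(1))I(R)/\lambda$. This is bounded in $N$, so the probability that any of them is exceptional tends to zero.
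\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
For large $k$ we have $R>\eta_c$, so the liquid case follows from Theorem \ref{theo1}(1) after decreasing $c$. In the solid case, let $a_t$ and $a_t^\circ$ be the probabilities of $\{\tau(R)>t\}$ with and without restarts. Decomposing at the first restart gives
$$a_t=p^ta_t^\circ+(1-p)\sum_{j<t}p^ja_j^\circ a_{t-j-1}.$$
Hence $\sum_te^{\xi t}a_t$ is finite exactly when
$$Q(\xi)\df1-(1-p)e^\xi\sum_{j\ge0}(pe^\xi)^ja_j^\circ$$
is positive, and $\xic=\sup\{\xi:Q(\xi)>0\}$. This is the counterpart of the function $Q$ of \cite{Th}.

For $0\le r<q$ we have $pe^{r/I(R)}\le e^{-(q-r)/I(R)}<1$. Theorem \ref{theo1}(2) and dominated convergence give, w.h.p.,
$$Q\big(r/I(R)\big)=1-q\int_0^{1/\lambda}e^{-(q-r)t}\,dt+o(1),$$
uniformly for $r$ bounded away from $q$. The main term vanishes at $r=r(\lambda)$, and $r(\lambda)\le r(\lambda_c-\delta)<q$. Its derivative in $r$ is at most $-q\int_0^{1/\lambda_c}te^{-qt}\,dt<0$. Therefore $I(R)\xic=r(\lambda)+o(1)$.
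\end{proof}

\section{Conclusions}

For NK landscapes with large random neighborhoods and bounded tables we have obtained the following picture:
\begin{itemize}
\item[$\triangleright$] The critical level is asymptotically $\lambda_c/k$. The constant $\lambda_c$ does not depend on the law of the tables.
\item[$\triangleright$] Below this level, descent attempts $(1+o(1))NI(R)/k$ flips in total to reach the targets of Theorem \ref{theo1}, whatever the value of $\lambda$. Parallelism thus shortens the search at no first-order cost in work.
\item[$\triangleright$] Above it, the search attains a vanishing fraction of those depths for exponentially many rounds. Neither restarts nor temperature control repair this.
\end{itemize}

Partially parallel annealing was studied in \cite{Az,FFS}, where the state space is fixed and the question is convergence as time tends to infinity. Theorem \ref{theo1} concerns large systems. It shows that, above the critical level, an algorithm of our class needs exponential time to reach even the depth $\eta_c$, whatever its eventual convergence properties.

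The results have limits. For a fixed large $k$ the transition is confined to a window around $\lambda_c$ which shrinks as $k\to\infty$, but we do not prove that the window is a single point. We do not treat $\theta=1$, levels $\theta$ which vary in time, or targets deeper than those of Theorem \ref{theo1}, such as the global minimum. Finally, our optimality statement concerns the level of parallelism. The conjecture of \cite{Th} was made for the restart probability, on a different ensemble of landscapes, and that version is not decided here.

\section{Appendix}

We write $[N]=\{1,\dots,N\}$ and $t^-=\max(-t,0)$, and ${\mathcal N}(m,b)$ for the normal law with mean $m$ and variance $b$. The Wasserstein distance $\dist$ between two laws on $\mathbb R$ is the minimum of $\ee|X-X'|$ over couplings. It equals the $L^1$ distance between their distribution functions. We use the following standard facts.

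\begin{itemize}
\item[(A1)] {\it Orlicz norms} \cite[Chapter 2]{Ve}. For $l=1,2$, the notation $W=O_l(b)$ means $\ee\exp(|W/(Cb)|^l)\le2$. These bounds obey the triangle inequality. An $O_2(b)$ variable is $O_1(b)$, and a product $O_2(b)O_2(b')$ is $O_1(bb')$. A linear form in independent centered variables bounded by $C$ is $O_2(b)$ if its coefficients are independent of them and have Euclidean norm at most $b$.

\item[(A2)] {\it Mean central limit theorem} \cite{Go}. A sum of independent centered variables $X_j$ with total variance $v>0$ has a law within distance $\sum_j\ee|X_j|^3/v$ of ${\mathcal N}(0,v)$. If all $|X_j|\le b$, the distance is therefore at most $b$.

\item[(A3)] {\it Moderate deviations} \cite{Fe}. Let the $X_j$ be independent and centered, with total variance $1$ and $|X_j|\le b$. There is an absolute constant $C$ such that, when $(1+|t|)^3b\le1/C$,
$$\Big|\frac{\Pr(\sum_jX_j>t)}{\Phi(-t)}-1\Big|\le C(1+|t|)^3b.$$

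\item[(A4)] {\it Negative association} \cite{DR}. Throw balls independently into bins, and let $\chi_i\ge0$ be a function of the set of balls in bin $i$. If the $\chi_i$ are all nondecreasing or all nonincreasing, then $\ee\prod_i\chi_i\le\prod_i\ee\chi_i$.

\item[(A5)] {\it Bounded differences} \cite[Chapters 3 and 6]{BLM}. Suppose a function of independent variables changes by at most $b_i$ when the $i$th variable is changed. Then its variance is at most $\frac14\sum_ib_i^2$, and it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum_ib_i^2)$.
\end{itemize}

\end{document}
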